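# Identical coefficient matrices for coupled complex linear systems: the optimal order of the number of real solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ICCRI method solves one complex symmetric system by repeated solves with a single real matrix $\alpha W+T$. We determine how many such solves are needed for $s$ coupled systems $(F\otimes W+G\otimes T)x=b$ with arbitrary right-hand sides. Either $W,T$ are symmetric positive semi-definite with definite sum, or $T$ is symmetric positive definite and $W+W^{\top}$ is positive semi-definite. For every pair $F,G\in\mathbb C^{s\times s}$ with finite condition bound $\kappa$ and every tolerance $\varepsilon\le(10s\kappa)^{-4}$, we construct a multi-step method whose worst-case number of solves is optimal, up to an absolute factor, among splitting and Krylov-type methods built on that matrix. This number is given by an explicit formula in the singular values of an $s\times s$ pencil. In particular, $s$ complex symmetric systems with equispaced frequencies in an octave and unrelated right-hand sides need $\Theta(s+\log(1/\varepsilon))$ solves in total. The stage equations of the Gauss method with $s\ge2$ stages for a linear dissipative problem need $\Theta(s+s^{2/3}\log(1/\varepsilon))$. In both cases, using different nonnegative combinations of $W$ and $T$ does not improve the order. We assume exact arithmetic and count only solves.

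*2020 Mathematics Subject Classification.* 65F10, 65L06, 65Y20.

*Keywords.* Complex symmetric linear systems, ICCRI method, identical coefficient matrices, implicit Runge–Kutta methods, lower bounds.

## 1. Motivation and construction of the MSIC method

We study linear systems of the form

$$(F\otimes W+G\otimes T)x=b,\qquad x=(x_1;\dots;x_s),\quad b=(b_1;\dots;b_s),\tag{1}$$

where $F,G\in\mathbb C^{s\times s}$ are given and $x_j,b_j\in\mathbb C^n$. The large matrices $W,T\in\mathbb R^{n\times n}$ belong to one of two classes.

- **(S)** $W$ and $T$ are symmetric positive semi-definite, and $W+T$ is positive definite.
- **(A)** $T$ is symmetric positive definite, and $W+W^\top$ is positive semi-definite.

For $s=1$, $F=1$ and $G=i$, class (S) gives the complex symmetric system $(W+iT)x=b$. Real-valued iterations for it were developed in [1, 2], the PMHSS method in [3], and the CRI method in [4]. Xiao and Zhang [5] modified the CRI method so that its two half-steps share one matrix. Their ICCRI scheme is

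$$\begin{cases}(\alpha W+T)x^{(k+\frac12)}=(1-\alpha i)Tx^{(k)}+\alpha b,\\ (\alpha W+T)x^{(k+1)}=(\alpha+i)Wx^{(k+\frac12)}-ib.\end{cases}$$

With a suitable $\alpha$ its convergence factor is at most $1/2$. Thus one real factorization and $O(\log(1/\varepsilon))$ solves suffice.

In applications these systems come in families. A frequency sweep gives $(W+i\omega_jT)x_j=b_j$ for $j=1,\dots,s$. An implicit Runge–Kutta step for $Tu'+Wu=f$ gives (1) with $G=I$ and a non-normal $F$. Diagonalizing $F$ as in [6] produces complex systems with different matrices. Iterations with a single real factorization go back to Cooper and Butcher [7] and include the blended methods [8]. Preconditioners with one real matrix for each conjugate pair are analyzed in [9]. These methods spend on the order of $s$ solves for each sweep over the family.

Shifted systems with a common right-hand side can share one Krylov space [10]. Unrelated right-hand sides are usually treated by block methods [11]. The closest idea to ours is due to Osborn [12], who merges them into one vector by Lagrange interpolation at the shifts. That interpolation can amplify the error exponentially in $s$, and it requires distinct shifts. Lower bounds on matrix-vector products for a single system are proved in [13]. We know of no earlier determination of the cost of a general family (1).

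We shall show that the following scheme has the optimal order of cost.

**The MSIC method (multi-step method with identical coefficient matrices).** Let $\alpha>0$ and $y^{(0)}=0$. Compute

$$\begin{cases}(\alpha W+T)z_j=b_j,& j=1,\dots,s,\\ (\alpha W+T)y^{(k)}=(\alpha W-T)y^{(k-1)}+\sum_{j}\beta_{kj}b_j,& k=1,\dots,m,\\ \hat x_j=\sum_k\eta_{jk}y^{(k)}+\sum_l\theta_{jl}z_l,& j=1,\dots,s,\end{cases}\tag{2}$$

where the complex weights depend only on $F,G,\alpha$, the class and the tolerance.

All $s$ right-hand sides enter one recurrence, and the work lies in choosing the weights. A *solve* means one application of the inverse of a real matrix to one, possibly complex, vector. So (2) uses $m+s$ solves.

In Section 2 we define a number $\mathcal N$ and show that (2) needs at most $2402\,\mathcal N$ solves. In Section 3 we show that every splitting or Krylov-type method with the same matrix needs $\mathcal N/6$ solves in the worst case. Both results assume $\varepsilon\le(10s\kappa)^{-4}$, with $\kappa$ defined in (4). Section 4 treats frequency sweeps and Gauss methods, and Section 5 concludes.

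## 2. Convergence properties of the MSIC iteration scheme

Put $P=\alpha W+T$ and $K=P^{-1}(\alpha W-T)$. We use the following notation.

| Class | Norm $\Vert v\Vert^2$ | Set $E$ | Map $\xi(w)$ |
|---|---|---|---|
| (S) | $v^*Pv$ | $[-1,1]$ | $(w+w^{-1})/2$ |
| (A) | $v^*Tv$ | closed unit disc | $w^{-1}$ |

For block vectors, $\|x\|^2=\sum_j\|x_j\|^2$. The function $\xi$ maps the open unit disc $\mathbb D$ conformally onto the exterior of $E$.

In both classes $K$ is a contraction, and in (S) it is self-adjoint. The spectral theorem and the matrix-valued von Neumann inequality [14] therefore give

$$\|Y(K)\|\le\|Y\|_E:=\max_{\xi\in E}\|Y(\xi)\|_2\tag{3}$$

for every rational matrix function $Y$ without poles on $E$.

With $f_j=P^{-1}b_j$, system (1) becomes $M(K)x=f$, where

$$M(\xi)=\frac{1+\xi}{2\alpha}F+\frac{1-\xi}{2}G=:M_0+\xi M_1 .$$

We assume throughout that $M$ is nonsingular on $E$. We scale (1) so that

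$$\|M\|_E=1,\qquad\text{and put}\quad\kappa=\|M^{-1}\|_E,\quad t_0=\log(2\kappa),\quad L=\log(1/\varepsilon).\tag{4}$$

Then $\|M_0\|_2,\|M_1\|_2\le1$. The condition $\varepsilon\le(10s\kappa)^{-4}$ implies $\varepsilon\le10^{-4}$ and $t_0\le L/4$.

The matrix $H(w)=wM(\xi(w))$ is a polynomial in $w$. Its determinant has exactly $s$ zeros $p_1,\dots,p_s$ in $\mathbb D$, one for each eigenvalue of $D=-M_0^{-1}M_1$. As in the potential theory of a single system [15], we use the Green function

$$g(w,p)=\log\Big|\frac{1-\bar pw}{w-p}\Big|\le\frac{(1-|w|^2)(1-|p|^2)}{2|w-p|^2}.\tag{5}$$

Let $h$ be the Poisson integral of $\log|\det H|$, so that

$$U(w):=\sum_jg(w,p_j)=h(w)-\log|\det H(w)|.$$

Writing $\sigma_1\ge\dots\ge\sigma_s$ for singular values, we define, for $t\ge t_0$,

$$V_t(w)=h(w)-\sum_{k=1}^s\log\max\{\sigma_k(H(w)),e^{-t}\},\qquad \mathcal N(t)=\sup_{0<|w|<1}\frac{V_t(w)}{\log(1/|w|)}.\tag{6}$$

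Finally, let $\mathcal S_t=\{w\in\mathbb D:\sigma_s(H(w))\le e^{-t}\}$. This is a compact subset of $\mathbb D$.

**Lemma 2.1.** *Let $t'\ge t>t_0$.*

*(i) We have $0\le V_{t'}\le\frac{t'-t_0}{t-t_0}V_t$.*

*(ii) On $\mathcal S_t$ we have $V_t\ge t-t_0$. The supremum in (6) is attained on $\mathcal S_t\setminus\{0\}$, and $\mathcal N(t)\ge s$.*

*Proof.* The sum in (6) equals $\max_{0\le r\le s}\{\log\|\wedge^rH(w)\|_2-(s-r)t\}$. It is therefore subharmonic in $w$ and convex in $t$. On the unit circle it equals $\log|\det H|$. Hence $V_t\ge0$ for $t\ge t_0$, and $V_t$ is concave in $t$. This proves (i), using only that $\sigma_s(H)\ge e^{-t_0}$ on the circle.

On $\mathcal S_t$, the term $k=s$ gives $V_t\ge V_{t_0}+t-t_0$. Outside $\mathcal S_t$, the function $V_t=U$ is harmonic and vanishes on the circle. By the maximum principle, a bound $V_t\le c\log(1/|w|)$ on $\mathcal S_t$ extends to $\mathbb D$. Finally, the mean of $V_t=U$ on a circle $|w|=r$ close to the boundary is $s\log(1/r)$. □

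The next lemma assigns to each system a time interval within the recurrence (2). Each step of its interval gains $\log(1/|p_j|)$ for system $j$, and each overlapping system $k$ costs it $g(p_j,p_k)$. The proof uses a local minimization argument of the kind used for graph partitions by Lovász [16].

**Lemma 2.2.** *Let $p_1,\dots,p_s\in\mathbb D$ be distinct points with $\gamma_j:=\log(1/|p_j|)\le7L$. Assume that, for all $j$ and all $|z|=1$,*

$$7L+\sum_{k\ne j}g(p_j,p_k)\le N_0\gamma_j,\qquad \sum_k\frac{1-|p_k|^2}{|z-p_k|^2}\le N_0.\tag{7}$$

*Let $N$ be the power of two in $[60N_0,120N_0)$. Then there are intervals $I_j=(l_j,r_j]\subset(0,N]$ with integer endpoints such that*

$$(r_j-l_j)\gamma_j-\sum_{k\ne j,\ I_k\cap I_j\ne\emptyset}g(p_j,p_k)\ge11L\qquad\text{for all }j.\tag{8}$$

*Proof.* Write $g_{jk}=g(p_j,p_k)$. We first show that

$$\sum_{k\ne j}\frac{g_{jk}}{\min\{\gamma_j,\gamma_k\}}\le15N_0.\tag{9}$$

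By (7), the indices with $\gamma_k\ge\gamma_j/2$ contribute at most $2N_0$.

For the others, put $\Pi_{jk}=(1-|p_jp_k|^2)/|1-\bar p_jp_k|^2$. Integrating the second inequality of (7) against the Poisson kernel of $p_j$ gives $\sum_k\Pi_{jk}\le N_0$. If $\gamma_k<\gamma_j/2$ and $u=|p_k|$, then $|p_j|<u^2$, and

$$e^{-g_{jk}}\ge\frac{u-|p_j|}{1-u|p_j|}\ge\frac{u}{1+u+u^2}.$$

For $u\le1/2$ this gives $g_{jk}\le2\gamma_k$, while $\Pi_{jk}\ge7/9$. For $u>1/2$ it gives $e^{-g_{jk}}\ge2/7$, and then (5) yields $g_{jk}\le\frac{49}{4}\gamma_k\Pi_{jk}$. In both cases $g_{jk}/\gamma_k\le13\Pi_{jk}$, which proves (9).

Let $n_j$ be the power of two with $22L\le n_j\gamma_j<44L$. The hypotheses give $1\le n_j\le N$. Choose dyadic intervals $I_j\subset(0,N]$ of lengths $n_j$ which minimize the sum of $g_{jk}$ over all overlapping pairs.

For fixed $I_k$, a fraction $\max\{n_j,n_k\}/N$ of the possible positions of $I_j$ meets $I_k$. Since $g_{jk}=g_{kj}$ and moving $I_j$ cannot decrease the total, the sum in (8) is at most its average over these positions. By (9), that average is at most $44L\cdot15N_0/N\le11L$. □

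**Theorem 2.3.** *Assume (4) and $0<\varepsilon\le(10s\kappa)^{-4}$. There are weights in (2), with $m+s\le2402\,\mathcal N(L)$, such that*

$$\|\hat x-x\|\le\varepsilon\|x\|\tag{10}$$

*for every $n$, every pair $W,T$ in the given class and every $b$.*

*Proof.* **Step 1: diagonalization.** We use [17, Theorem 1.1]: for $D\in\mathbb C^{s\times s}$ and $0<\delta<1$, some matrix within distance $\delta\|D\|_2$ of $D$ has eigenvector condition number at most $4s^{3/2}(1+1/\delta)$.

Apply this with $\delta=\varepsilon^2$, noting that $\|D\|_2\le\kappa$. Then move each eigenvalue by at most $\varepsilon^5$, so that the eigenvalues are at least $\varepsilon^6$ away from each other and from $0$. This is possible because $s$ discs of radius $\varepsilon^6$ cannot cover a disc of radius $\varepsilon^5$. We obtain

$$\tilde D=X\operatorname{diag}(d_j)X^{-1},\qquad\|X\|_2\|X^{-1}\|_2\le\varepsilon^{-3},\qquad\|\tilde D-D\|_2\le2\kappa\varepsilon^2 .$$

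Let $\tilde M=M_0(I-\xi\tilde D)$, and define $\tilde H$ and $\tilde V_t$ from it. Then $\|\tilde M^{-1}\|_E\le2\kappa$, and $\|\tilde H-H\|_2\le2\kappa\varepsilon^2$ on $\overline{\mathbb D}$.

For the rest of this proof, $p_j$ and $U$ refer to $\tilde H$. We have $\tilde H=M_0X\operatorname{diag}(\phi_j)X^{-1}$, where

$$\phi_j(w)=w-p_j\ \text{ in (A)},\qquad\phi_j(w)=\frac{(w-p_j)(1-p_jw)}{1+p_j^2}\ \text{ in (S)}.$$

Both $H$ and $\tilde H$ are 3-Lipschitz on $\overline{\mathbb D}$. Hence the points $p_j$ and the set $\mathcal S_L$ are at distance at least $1/(6\kappa)$ from the unit circle. Since $V_L\le sL$, it follows that

$$|\phi_j(w)|\ge\frac{|w-p_j|}{12\kappa}\quad(w\in\overline{\mathbb D}),\qquad\mathcal N(L)\le6s\kappa L\le\varepsilon^{-1/2}.\tag{11}$$

In (A) we have $d_j=p_j$. In (S) we have $d_j=2p_j/(1+p_j^2)$, and $|d_j|\le2\kappa$ gives $|1+p_j^2|\ge1/(2\kappa)$. In both classes $|d_j-d_k|\le16\kappa^2|p_j-p_k|$ and $|d_j|\le4\kappa|p_j|$. So the points $0,p_1,\dots,p_s$ are at least $\varepsilon^7$ apart.

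**Step 2: verification of (7).** Let $|w-p_j|=\varepsilon^8$. By (11), $\sigma_s(\tilde H(w))\ge\varepsilon^{11}/(12\kappa^2)\ge\varepsilon^{12}$. Lemma 2.1(i), applied to $\tilde H$, gives

$$U(w)=\tilde V_{12L}(w)\le16\tilde V_L(w).$$

The singular values of $H$ and $\tilde H$ differ by at most $2\kappa\varepsilon^2$. Therefore $\tilde V_L\le V_L+4s\kappa^2\varepsilon^2+2s\kappa\varepsilon\le V_L+1$.

Also $\sigma_s(H(w))\le2\kappa\varepsilon^2+3\varepsilon^8\le\varepsilon$, so $V_L(w)\ge3L/4>6$ by Lemma 2.1(ii). With $N_0=20\,\mathcal N(L)$ we conclude that

$$U(w)\le20V_L(w)\le N_0\log(1/|w|).$$

Averaging over the circle $|w-p_j|=\varepsilon^8$ gives the first inequality of (7), because $\log((1-|p_j|^2)\varepsilon^{-8})\ge7L$. By the maximum principle, $U\le N_0\log(1/|w|)$ holds everywhere outside the $s$ small discs. Taking radial derivatives at the unit circle gives the second inequality of (7).

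**Step 3: a small interpolating function.** Take the intervals of Lemma 2.2, numbered so that $r_1\le\dots\le r_s$. With $B_e(w)=(w-p_e)/(1-\bar p_ew)$, put

$$u_j=w^{l_j}\prod_{e:\ r_e\le l_j}B_e^{-1},\qquad v_k=c_kw^{-r_k}\prod_{e<k}B_e\prod_{e>k,\ l_e<r_k}B_e,$$

$$R_{jk}=\begin{cases}u_jv_k,&l_j<r_k,\\0,&l_j\ge r_k.\end{cases}$$

Suppose $l_j<r_k$. Then $r_e\le l_j$ implies $e<k$, so all factors $B_e^{-1}$ cancel. Thus $R_{jk}$ is $c_kw^{l_j-r_k}$ times a Blaschke product.

If $j\ne k$, this product contains $B_j$. If $j=k$, it consists of exactly those $B_e$, $e\ne k$, for which $I_e$ meets $I_k$. By (8) we can choose the constants $c_k$ so that

$$R_{jk}(p_j)=\delta_{jk}\quad\text{for all }j,k,\qquad|c_k|\le\varepsilon^{11}.\tag{12}$$

**Step 4: its polynomial part.** Regard $R$ as a function of $\xi\notin E$, and let

$$\Phi=\operatorname{diag}\big((1-d_j\xi)^{-1}\big)=\operatorname{diag}(w/\phi_j).$$

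By (12), $\Phi(I-R)$ is analytic in $\mathbb C\setminus E$. Let $Q_0$ be its polynomial part at $\xi=\infty$.

Let $\Gamma$ be the positively oriented image of the circle $|w|=1-\varepsilon^2$. Since $\Phi$ is analytic inside $\Gamma$, Cauchy's formula gives

$$\Phi(\xi)-Q_0(\xi)=\frac1{2\pi i}\int_\Gamma\frac{\Phi(\zeta)R(\zeta)}{\zeta-\xi}\,d\zeta\qquad(\xi\in E).$$

The curve $\Gamma$ has length at most $4\pi$ and distance at least $\varepsilon^4/2$ from $E$. By (11) we have $N\le\varepsilon^{-2}$. Hence on $\Gamma$ we have $\|R\|_2\le3s\varepsilon^{11}$ and $\|\Phi\|_2\le144\kappa^2$. It follows that $\|\Phi-Q_0\|_E\le1728s\kappa^2\varepsilon^7\le\varepsilon^6$.

For $Q=XQ_0X^{-1}M_0^{-1}$ we get

$$\|I-QM\|_E\le\|M^{-1}-\tilde M^{-1}\|_E+\|\tilde M^{-1}-Q\|_E\le4\kappa^3\varepsilon^2+\kappa\varepsilon^3\le\varepsilon .$$

By (3), the vector $\hat x=Q(K)f$ satisfies (10).

**Step 5: evaluation by one recurrence.** If $l_j\ge r_k$, then $u_jv_k$ is analytic at $w=0$. So near $\xi=\infty$, the function $\Phi(I-R)$ differs from the rank-one function $-\Phi uv^\top$ by a bounded analytic function. Expand

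$$-X\Phi u=\sum_{e\ge0}\mathbf a_e\xi^{-e},\qquad v^\top X^{-1}M_0^{-1}=\sum_{l\le N}\mathbf v_l^\top\xi^l .$$

Then, for a constant matrix $(\theta_{jl})$,

$$Q(\xi)=(\theta_{jl})+\sum_{e=0}^N\mathbf a_e\sum_{l=e}^N\mathbf v_l^\top\xi^{l-e}.$$

The inner sums are the successive values in one Horner recurrence. Thus $Q(K)f$ is the output of (2) with $m=N+1$, $\beta_{kj}=(\mathbf v_{m-k})_j$ and $\eta_{jk}=(\mathbf a_{m-k})_j$. Finally, $N<2400\,\mathcal N(L)$ and $1\le s\le\mathcal N(L)$. □

**Remark 2.4.** Since $\|I-QM\|_E\le\varepsilon$, applying (2) repeatedly to the residual gives a stationary iteration with contraction factor $\varepsilon$. A tolerance larger than $(10s\kappa)^{-4}$ is handled by replacing it with that value.

## 3. Comparison with all real-solve methods

A *real-solve method with $N$ solves* is any computation of the form

$$(\alpha_kW+\beta_kT)y_k\in\operatorname{span}\{b_1,\dots,b_s,\ Wy_l,Ty_l\ (l<k)\},\qquad k=1,\dots,N,$$

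with output $\hat x_j\in\operatorname{span}\{y_1,\dots,y_N\}$. Here $\alpha_k,\beta_k\ge0$, and the matrices $P_k=\alpha_kW+\beta_kT$ are nonsingular.

All coefficients may be chosen adaptively, at random, or even with knowledge of the solution. With zero initial guess, the definition covers CRI, ICCRI, PMHSS with $V=W$, scheme (2), and block or flexible Krylov methods preconditioned by the $P_k$.

Each $P^{-1}P_k$ is a positive multiple of $I-\lambda_kK$ with $\lambda_k\in[-1,1]$. Let $a_k\in[-1,1]$ be the zero of $w(1-\lambda_k\xi(w))$. In particular, $P_k=P$ gives $a_k=0$.

**Theorem 3.1.** *Assume (4) and $0<\varepsilon\le(10s\kappa)^{-4}$. Let $0<|w_0|<1$ and $N_1\in\mathbb N$. There is a system (1) in the given class, with real $b$, on which every real-solve method that achieves (10) with $N\le N_1$ solves satisfies*

$$\sum_{k=1}^Ng(w_0,a_k)\ge V_{L/2}(w_0)-1.\tag{13}$$

*In (S), $W$ and $T$ can be taken positive definite. In (A), one can take $T=I$ and $W$ skew-symmetric.*

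*Proof.* **Step 1: test systems.** Let $\nu$ be the harmonic measure of the unit circle at $w_0$. Symmetrize it under conjugation, and let $\mu$ be the image of the result under $\xi$. Choose finitely supported, conjugation-symmetric probability measures $\mu_r\to\mu$ on $\partial E\setminus\{\pm1\}$.

Let $K_0$ be a real matrix with spectral measure $\mu_r$ at a real unit vector $v$. We take it diagonal in (S) and orthogonal in (A). Put $K=I_s\otimes K_0$, and define

$$W=\frac{I+K}{2\alpha},\quad T=\frac{I-K}2\ \text{ in (S)};\qquad W=\frac1\alpha(I+K)(I-K)^{-1},\quad T=I\ \text{ in (A)}.$$

In both cases $K=P^{-1}(\alpha W-T)$ and the norm is Euclidean. Take $f_j=e_j\otimes v$ and $b_j=Pf_j$. Then $\|x\|\le\kappa\sqrt s$.

Any run of a real-solve method gives $\hat x=Q(K)f$ with $Q=Z'\Lambda^{-1}Z$. Here $Z,Z'$ are constant matrices, and $\Lambda(\xi)$ is an $N\times N$ lower triangular linear pencil with diagonal entries $1-\lambda_k\xi$. Put $R=I-MQ$. If (10) holds, then

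$$\int\|R\|_F^2\,d\mu_r=\|M(K)(x-\hat x)\|^2\le s\kappa^2\varepsilon^2.\tag{14}$$

Let $\delta=\varepsilon^{3/4}$, $q(w)=\det\big(w\Lambda(\xi(w))\big)$ and

$$Y(w)=\begin{bmatrix}Q/w\\ R/\delta\end{bmatrix}=\begin{bmatrix}0\\ I/\delta\end{bmatrix}+\begin{bmatrix}Z'\\ -HZ'/\delta\end{bmatrix}(w\Lambda)^{-1}Z .$$

By the determinant formula for Schur complements, $q$ times any $s\times s$ minor of $Y$ is a polynomial in $w$ of degree at most $2N$.

**Step 2: passage to the limit.** Suppose that for every $r$ some run with at most $N_1$ solves satisfies (10) and violates (13). Along a subsequence, $N$ is constant and the $\lambda_k$ converge.

By (14), the polynomials $Q\prod_k(1-\lambda_k\xi)$ are bounded in $L^2(\mu_r)$. Their degree is less than $N$ and $\mu$ has infinite support, so a further subsequence converges. The property of the minors passes to the limit.

On $E$, the functions $R$ converge uniformly away from $\pm1$, and $\mu$ has no atoms. The limit therefore satisfies

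$$\int\|R(\xi(w))\|_F^2\,d\nu\le2s\kappa^2\varepsilon^2,\qquad\sum_kg(w_0,a_k)\le V_{L/2}(w_0)-1.\tag{15}$$

In particular, $q(w_0)\ne0$.

**Step 3: a determinant inequality.** By the Cauchy–Binet formula, $|q|\det(Y^*Y)^{1/2}$ is the norm of a polynomial vector. Its logarithm is thus subharmonic. Together with the Poisson–Jensen formula for $q$, this gives

$$\tfrac12\log\det(Y^*Y)(w_0)\le\sum_kg(w_0,a_k)+\int\tfrac12\log\det(Y^*Y)\,d\nu.\tag{16}$$

On the unit circle, use $QM=I-M^{-1}RM$ and the inequality $\log\det C\le\operatorname{tr}C-s$ for $C=(YM)^*(YM)$. We obtain

$$\tfrac12\log\det(Y^*Y)+\log|\det H|\le\sqrt s\,\kappa\|R\|_F+\tfrac12(\kappa^2+\delta^{-2})\|R\|_F^2 .$$

By (15) and the bound on $\varepsilon$, the integral in (16) is at most $-h(w_0)+1/4$.

On the other hand, $[\,H\ \ \delta I\,]\,Y=MQ+R=I$. The Cauchy–Binet and Cauchy–Schwarz inequalities give

$$\det(HH^*+\delta^2I)\det(Y^*Y)\ge1 .$$

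Since $\sigma^2+\delta^2\le(1+\varepsilon^{1/2})\max\{\sigma,\varepsilon^{1/2}\}^2$, the left side of (16) is at least $V_{L/2}(w_0)-h(w_0)-1/4$. Hence $\sum_kg(w_0,a_k)\ge V_{L/2}(w_0)-1/2$, which contradicts (15). □

We can now state the main result.

**Corollary 3.2.** *Assume (4) and $0<\varepsilon\le(10s\kappa)^{-4}$. In either class, let $N_*$ be the least worst-case number of solves with which a real-solve method using only $\alpha W+T$ achieves (10). Then*

$$\tfrac16\,\mathcal N(L)\le N_*\le2402\,\mathcal N(L),$$

*and the upper bound is achieved by the MSIC method.*

*Proof.* Let $w_0\in\mathcal S_{L/2}$ attain $\mathcal N(L/2)$. By Lemma 2.1(ii), $V_{L/2}(w_0)\ge L/4>2$. Apply Theorem 3.1 with $N_1\ge\mathcal N(L)$ and all $a_k=0$. This gives $N_*\ge\frac12\mathcal N(L/2)$. By Lemma 2.1(i), $\mathcal N(L)\le3\mathcal N(L/2)$. The upper bound is Theorem 2.3. □

**Remark 3.3.** Two observations help when the matrices $P_k$ vary. First, mapping $\mathbb D$ to the right half-plane shows that

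$$\max_{-1\le a\le1}g(p,a)=\operatorname{artanh}\frac{\operatorname{Re}z}{|z|},\qquad z=\frac{1+p}{1-p}.\tag{17}$$

Second, if $b$ is chosen so that $x_1,\dots,x_s$ are orthonormal, then $\|\hat x-x\|^2\ge s-N$. So for $\varepsilon\le1/2$, every real-solve method needs $N\ge3s/4$ in the worst case.

## 4. Examples

We evaluate the bounds for the two families of Section 1. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Example 4.1.** *Consider $(W+i\omega_jT)x_j=b_j$, $j=1,\dots,s$, in class (S). The frequencies $\omega_j\in[1,2]$ may repeat. Take $\alpha=1$, and put*

$$S=\max_k\sum_{j=1}^s\min\Big\{L,\ \log\frac1{|\omega_j-\omega_k|}\Big\}.$$

**Proposition 4.2.** *For $\varepsilon\le(30s)^{-4}$, the optimal worst-case number of solves in Example 4.1, over all real-solve methods, is $\Theta(s+S)$. For $\omega_j=1+(j-1)/s$ it is $\Theta(s+L)$ for every $\varepsilon\le1/2$. The MSIC method attains these orders with the single matrix $W+T$.*

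*Proof.* Here $\kappa\le2\sqrt2$ and $p_j=(\sqrt{i\omega_j}-1)/(\sqrt{i\omega_j}+1)$. Thus $0<|p_j|\le1/2$, and $|p_j-p_k|$ is comparable to $|\omega_j-\omega_k|$. Since $H$ is diagonal, (6) gives

$$\sum_j\min\{g(w,p_j),\,t-\log\kappa\}\le V_t(w)\le\sum_j\min\{g(w,p_j),\,t\}.$$

For $|w|>3/4$, inequality (5) yields $V_L(w)\le16s\log(1/|w|)$. For $|w|\le3/4$, let $p_k$ be the point nearest to $w$. Then $|w-p_j|\ge|p_k-p_j|/2$, so $V_L(w)\le S+Cs$. Hence $\mathcal N(L)\le C(s+S)$.

Conversely, let $k$ attain $S$. Then $V_{L/2}(p_k)\ge S/4-Cs$. By (13) and (17), $N\log(1+\sqrt2)\ge S/4-Cs$ in the worst case. Together with $N\ge3s/4$, this gives the lower bound.

For equispaced frequencies, $L\le S\le L+2s$. If $(30s)^{-4}<\varepsilon\le1/2$, then $L\le Cs$, and Remarks 2.4 and 3.3 give the order $s$. □

If all frequencies coincide, then $S=sL$, and solving the systems one at a time is optimal in order. The saving from $sL$ to $s+L$ comes from the separation of the frequencies.

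**Example 4.3.** *Apply the $s$-stage Gauss method, with Butcher matrix $\mathsf A$, weights $\mathsf b_j$ and step size $\Delta t$, to $Tu'+Wu=f(t)$ in class (A). The stage equations are*

$$(\Delta t\,\mathsf A\otimes W+I\otimes T)x=b .$$

*We measure the stages in the norm $\big(\sum_j\mathsf b_j\,x_j^*Tx_j\big)^{1/2}$.*

**Theorem 4.4.** *For $s\ge2$ and $0<\varepsilon\le1/2$, the optimal worst-case number of solves in Example 4.3, over all real-solve methods, is*

$$\Theta\big(s+s^{2/3}\log(1/\varepsilon)\big).$$

*The MSIC method attains this order with the single matrix $(\Delta t/s)W+T$.*

*Proof.* Scale stage $j$ by $\mathsf b_j^{1/2}$, which replaces $\mathsf A$ by a similar matrix $X$. We use the following classical facts.

- The matrix $X$ is orthogonally similar to $\frac12e_1e_1^\top$ plus a real skew-symmetric tridiagonal matrix with entries of modulus at most $1/2$ [18, Section IV.5].
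- The polynomial $Q_s(z)=\det(I-zX)$ is the denominator of the $(s,s)$ Padé approximant of $e^z$. Its zeros $\zeta_j$ have positive real parts [18, Sections IV.3–IV.5].
- These zeros satisfy $0.278\cdot2s<|\zeta_j|<2s+4/3$ [19].

**Step 1: distance of the zeros from the imaginary axis.** The scale $s^{1/3}$ below is familiar from Olver's asymptotics for Bessel functions [20]. We give a direct proof.

The Padé denominator satisfies $zQ_s''+(z-2s)Q_s'-sQ_s=0$. So $y=e^{z/2}z^{-s}Q_s$ solves

$$y''=\Big(\frac14+\frac{\varrho^2}{z^2}\Big)y,\qquad\varrho^2=s(s+1).$$

Let $\zeta=d+i\eta$ be a zero with $\eta>0$. On the ray $z=\zeta+te^{3\pi i/4}$, the function $\varphi(t)=y(z)$ vanishes at $t=0$ and decays exponentially. Integration by parts gives

$$\int_0^\infty|\varphi'|^2dt=\int_0^\infty\frac{2\varrho^2\operatorname{Re}z\operatorname{Im}z}{|z|^4}|\varphi|^2dt\le\frac{2\varrho^2d}{\eta^3}\int_0^{\sqrt2d}|\varphi|^2dt\le\frac{2\varrho^2d^3}{\eta^3}\int_0^\infty|\varphi'|^2dt .$$

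Thus $d\ge(2\varrho^2)^{-1/3}\eta$. Since $|\zeta_j|\ge s/2$, all zeros satisfy

$$\operatorname{Re}\zeta_j\ge cs^{1/3}.\tag{18}$$

We claim also that some zero lies within $Cs^{1/3}$ of $2i\varrho$. Substitute $z=2i\varrho+\varrho^{1/3}t$. As $s\to\infty$, the equation tends locally uniformly to the Airy equation $y_{tt}=ty/(4i)$.

If the claim failed, normalizing the initial data at $t=0$ and applying Hurwitz's theorem would produce a zero-free solution of this equation. Such a solution has finite order, so it equals $e^{\psi}$ for a polynomial $\psi$. But $\psi''+\psi'^2=t/(4i)$ is impossible for degree reasons.

**Step 2: a bound on the boundary.** Let $r(z)=Q_s(-z)/Q_s(z)$. The rational function $1-r'/r$ has denominator $Q_s(z)Q_s(-z)$, vanishes to order $2s$ at $0$, and tends to $1$ at infinity. Therefore, for real $\omega$,

$$\tau(\omega):=\frac{r'}{r}(i\omega)=\sum_j\frac{2\operatorname{Re}\zeta_j}{|i\omega-\zeta_j|^2}=1-\frac{\omega^{2s}}{\prod_j|i\omega-\zeta_j|^2}\le1.\tag{19}$$

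For $|\omega|\ge8s$ we also have $\tau(\omega)\le32s^2/\omega^2$.

Take $\alpha=\Delta t/s$. Then $D=(I+sX)^{-1}(I-sX)$ and $p_j=(\zeta_j-s)/(\zeta_j+s)$. At the boundary point $z=(i\omega-s)/(i\omega+s)$,

$$\sum_j\frac{1-|p_j|^2}{|z-p_j|^2}=\frac{s^2+\omega^2}{2s}\,\tau(\omega)\le Cs .$$

By (18), $1-|p_j|\ge2c_1s^{-2/3}$ for an absolute $c_1>0$. If $1-|w|\le c_1s^{-2/3}$ and $z=w/|w|$, then $|w-p_j|\ge|z-p_j|/2$. So (5) gives

$$U(w)\le Cs(1-|w|)\qquad\text{for }1-|w|\le c_1s^{-2/3}.\tag{20}$$

**Step 3: upper bound.** The matrix $I-D^*D$ is positive semi-definite of rank one, because $X+X^\top$ is. The same holds with $D$ replaced by $(D-wI)(I-\bar wD)^{-1}$. The singular values of this last matrix are therefore $1,\dots,1,e^{-U(w)}$. This has two consequences.

First, $\|(wI-D)^{-1}\|_2\le e^{U(w)}/(1-|w|)$. By (20) this is at most $Cs$ on $|w|=1-c_1/s$, and hence also outside that circle. The matrix $M_0$ is a multiple of $I+sX$, whose condition number is at most $3s$. Thus $\kappa\le Cs^2$.

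Second, $\sigma_s(H(w))\le2e^{-U(w)}$, so $V_t\le\min\{U,\,t+\log2\}$. Use (20) near the boundary and the bound $t+\log2$ elsewhere. This gives

$$\mathcal N(t)\le C(s+s^{2/3}t).$$

Now apply Theorem 2.3 with tolerance $\min\{\varepsilon,(10s\kappa)^{-4}\}$. Since $s^{2/3}\log(10s\kappa)\le Cs$, the upper bound follows.

**Step 4: lower bound.** By Remark 3.3, $N\ge3s/4$ in the worst case. This settles the range $\varepsilon>(10s\kappa)^{-4}$.

For $s\ge2$ some $\zeta_j$ is non-real. Otherwise the sum in (19) would have a nonzero $\omega^2$ term. Together with Step 1, this shows that some non-real zero satisfies

$$\operatorname{artanh}\big(\operatorname{Re}\zeta_j/|\zeta_j|\big)\le Cs^{-2/3}.$$

For $\varepsilon\le(10s\kappa)^{-4}$, apply Theorem 3.1 at $w_0=p_j$, where $V_{L/2}(w_0)\ge L/4$. By (17),

$$CNs^{-2/3}\ge L/4-1\ge L/8 .$$

Together with $N\ge3s/4$, this proves the lower bound. □

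By Remark 2.4, Example 4.3 has a stationary iteration with one real factorization, $O(s)$ solves per sweep and contraction factor $\exp(-s^{1/3})$. It is valid for every step size and every pair in class (A). Up to a constant, the exponent $s^{1/3}$ cannot be improved by any real-solve method with $O(s)$ solves per sweep.

## 5. Conclusions

The idea of identical coefficient matrices extends from one complex symmetric system to every coupled family (1) satisfying (4). For $\varepsilon\le(10s\kappa)^{-4}$, formula (6) gives the optimal worst-case number of solves with one real matrix up to an absolute factor, and the MSIC method attains it. For frequencies in an octave and for Gauss methods in class (A), further factorizations of nonnegative combinations of $W$ and $T$ do not improve the order.

The constants have not been optimized, and no numerical experiments are reported. We have not counted the computation of the weights or the $O(s(m+s)n)$ operations for the linear combinations in (2). The weights can be large, and rounding errors are not analyzed. Theorem 3.1 applies to any list of matrices $P_k$, but a matching upper bound for general $F,G$ is proved here only for identical ones.
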